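# Augmentation graphs on images with edges and the shape bias of contrastive learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral contrastive learning computes the leading eigenfunctions of an augmentation graph, whose continuum limit has been studied for data on a smooth manifold. Images do not form such a manifold, because an image depends non-differentiably on the position of its edges. We determine the continuum limit for piecewise smooth scenes, photographed at resolution $n\times n$ and augmented by Gaussian pixel noise whose strength may stay fixed as $n\to\infty$. The limit is an explicit elliptic operator in the $p$ parameters that move edges. Its eigenfunctions ignore colour, lighting and smooth texture, even when no augmentation alters them. At fixed noise, these attributes enter the representation precisely at an embedding dimension of order $n^{p/2}$. We prove a corresponding shape bias for the InfoNCE loss and for ReLU networks of finite width, and we bound from both sides the width needed to realize the optimal loss.

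## 1. Introduction

Contrastive learning trains an encoder to give similar outputs on two augmented views of one image. The augmentations are elementary operations on pixels, yet the features often describe the objects in the scene. A theory of the method should say which attributes of a scene are kept, and why.

HaoChen et al. (2021) turned this into a spectral question. Minimizers of their spectral contrastive loss span the leading eigenfunctions of an *augmentation graph*, in which two views are linked according to their chance of having a common origin. Their guarantees assume *realizability*: the network class must contain a minimizer. Li and Neuman (2026) proposed to identify the eigenfunctions, and to justify realizability, through a continuum limit. Their data lie on a smooth manifold of positive reach, the noise stays in a thin tube around it, and the target operator is a weighted Laplace–Beltrami operator. In that picture, Gaussian noise probes every direction of the manifold and imposes no particular invariance.

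This picture does not cover images. Displacing an edge by $t$ changes an image by order $\sqrt t$ in $L^2$, so the manifold traced out by a moving object is nowhere differentiable (Donoho and Grimes, 2005; Wakin et al., 2005). A camera smooths it, but the curvature diverges with the resolution. Moreover, noise of fixed strength per pixel is comparable in norm to the image itself.

We compute the continuum limit in this situation and find a different picture. Call a scene parameter a *shape* parameter if it moves a visible edge, and an *appearance* parameter if it changes the image smoothly between edges. A noisy picture determines both kinds accurately, but it determines shape far more accurately. As a result, the whole bottom of the spectrum is occupied by functions of shape. Our contributions fall under three headings.

**Manifold learning.** We prove spectral convergence of the augmentation graph Laplacian on manifolds that need not be differentiable (Theorem 1). We then apply it to scenes with occlusion, shading and smooth texture, for both the population and finite training sets (Theorem 2). The inverse metric tensor is replaced by the posterior covariance of a local Gaussian experiment. Under weak noise this gives the renormalized metric of Donoho and Grimes. Under strong noise it gives a different geometry, governed by the change-point experiment of Ibragimov and Has'minskii (1981).

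The available minimax results for Laplacian eigenfunctions require a smooth manifold (García Trillos et al., 2025; Chaubet and Divol, 2025). Results beyond that case treat kernel graphs on unions of smooth manifolds (Bungert and Slepčev, 2025), or compare graphs at one bandwidth without identifying a limit (Burago et al., 2019; Divol, 2026). We work with the normalized graph of HaoChen et al. and do not use the estimates of Li and Neuman.

**Representation learning.** We prove a shape bias and locate the embedding dimension at which it ends (Theorem 3). Hermann et al. (2020) observed that augmentations including noise push networks towards classifying by shape. Feature suppression was documented by Chen et al. (2021) and analysed in linear models by Xue et al. (2023). Identifiability results discard the factors that an augmentation changes (von Kügelgen et al., 2021), whereas here unchanged factors are discarded. Torralba and Weiss (2026) describe optimal features for stationary images through their power spectrum, while our mechanism rests on edges.

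That thin directions vanish from the bottom of a spectrum is classical (Fukaya, 1987; Goldberg et al., 2008). So is the fact that jumps can be located faster than smooth parameters (Ibragimov and Has'minskii, 1981). To our knowledge, their consequence for contrastive learning is new.

**Approximation theory.** We bound the best loss of a ReLU network from above and below in terms of its width (Theorem 4). No fixed width realizes the optimum at all resolutions, even up to a constant factor. Polynomial width and logarithmic depth suffice.

Our results concern minimizers rather than training dynamics. The scene family is finite-dimensional, and textures do not oscillate at the pixel scale. Theorems 1 and 2 identify limits without giving a rate.

### 1.1 An example

Consider a centred disc on a black background, with independent uniform radius $R\in[\frac18,\frac14]$ and brightness $a\in[1,2]$. Add noise of standard deviation $\varsigma$ to each pixel. The brightness can be read off almost exactly by averaging the central pixels.

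Nevertheless, for fixed $\varsigma$, the first $o(\sqrt n)$ contrastive features are asymptotically functions of $R$ alone. The low eigenvalues have order $\varsigma^2n^{-3}$, and the limit operator is a multiple of $g\mapsto-(R^{-1}g')'$. For $\sqrt n\ll\varsigma\ll n$, they have order $(\varsigma/n)^4$, and the operator becomes
$$g\mapsto-\frac{4\zeta(3)}{\pi^2}\,\mathbb E[a^{-4}]\,(R^{-2}g')'.$$

### 1.2 Outline

Sections 2 and 3 introduce the graph and our settings, and Section 4 states the results. Sections 5–8 prove Theorems 1–4 in order. Two geometric estimates are proved in the appendices.

## 2. Preliminary

### 2.1 Views and the augmentation graph Laplacian

Let $\Theta=S\times A$, where $S$ has $p\ge1$ factors, $A$ has $q\ge0$ factors, and each factor is $[0,1]$ or $\mathbb R/\mathbb Z$. Write $\theta=(s,a)$ and $m=p+q$.

A view of a natural datum $X$ is produced in two stages. The first draws $\theta\in\Theta$ given $X$, by a rule independent of $n$. It can model random shifts, rotations or colour changes. The second returns
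$$Y=x_n(\theta)+Z,\qquad Z\sim\mathcal N(0,I_d),$$
where $x_n:\Theta\to\mathbb R^d$ is bounded and measurable, and $d$ may depend on $n$. Thus pictures are measured in units of the noise. The augmentation is *noise only* if $X=\theta$.

Let $(\theta^+,Y^+)$ be a conditionally independent copy of $(\theta,Y)$ given $X$, and let $Y^-$ be an independent copy of $Y$. The augmentation graph Laplacian and its quadratic form are
$$\mathcal L_nf(y)=f(y)-\mathbb E[f(Y^+)\mid Y=y],\qquad \mathcal A_n(f)=\tfrac12\mathbb E|f(Y)-f(Y^+)|^2 .$$
The operator $I-\mathcal L_n$ is positive semidefinite and compact on $L^2$ of the law of $Y$. Let $0=\hat\lambda_1\le\hat\lambda_2\le\dots\le1$ be the min–max eigenvalues of $\mathcal L_n$, with orthonormal eigenfunctions $\hat f_l$. When $\hat\lambda_l<1$, we take the continuous version of $\hat f_l$ given by the eigenvalue equation.

Put $\bar f(\theta)=\mathbb Ef(x_n(\theta)+Z)$. Independence of the two noises gives
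$$\mathcal A_n(f)=\mathbb E|f(Y)-\bar f(\theta)|^2+\tfrac12\mathbb E|\bar f(\theta)-\bar f(\theta^+)|^2. \tag{2.1}$$
Call $g$ *invariant* if $g(\theta)=g(\theta^+)$ almost surely. Then $g(\theta)$ is a function of $X$, so for every $f$,
$$\mathcal A_n(f)=\mathbb E\operatorname{Var}(f(Y)\mid X)\le\mathbb E|f(Y)-g(\theta)|^2. \tag{2.2}$$
We measure the dependence of an encoder on anything other than $s$ by
$$\operatorname{App}(f)=\mathbb E\big|f(Y)-\mathbb E[f(Y)\mid s]\big|^2 .$$

### 2.2 Basic assumptions and convention

**Density and content.** Throughout, $\theta$ has a continuous density $\rho>0$ on $\Theta$. The first $p_0\ge1$ coordinates of $s$ are invariant. For noise only, $p_0=p$.

**Notation.** On a circle factor, $\theta'-\theta$ is taken in $(-\frac12,\frac12]$. Norms $\|\cdot\|$ of functions refer to Lebesgue measure, and $|\cdot|$ is the Euclidean or Frobenius norm. Constants $c,C>0$ depend only on the fixed data of the setting, with further dependence shown by subscripts. All estimates are for sufficiently large $n$, and we often drop $n$ from the scale parameters.

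## 3. Setup

### 3.1 Setting for rough manifolds

Given scales $r_n,\sigma_n>0$, write $\Lambda w=(ru,\sigma v)$ for $w=(u,v)\in\mathbb R^p\times\mathbb R^q$, and put $\omega=r^p\sigma^q$. Call $w$ *admissible* at $\theta$ if $\Lambda w=\theta'-\theta$ for some $\theta'\in\Theta$. Let $D_n(\theta,\theta')=|x_n(\theta)-x_n(\theta')|^2$.

**Setting 1.** Let $\sigma_n\to0$ and $r_n/\sigma_n\to0$, and assume the following.

- **(R1)** For some $\beta>0$, all $\theta$ and all admissible $w$,
$$c|w|^\beta-C\le D_n(\theta,\theta+\Lambda w)\le C(1+|w|^2).$$
- **(R2)** For each interior $\theta$ there are continuous functions $V_\theta,Q_\theta$, vanishing at $0$, such that for all $w,w'$,
$$D_n(\theta+\Lambda w,\theta+\Lambda w')\to V_\theta(u-u')+Q_\theta(v-v').$$

For noise only, we also allow $\theta$ to have a density $\rho_n$ converging uniformly to $\rho$. Otherwise $\rho_n=\rho$.

For $V=V_\theta$, let $G$ be a measurable centred Gaussian field with $G(0)=0$ and $\mathbb E|G(u)-G(u')|^2=V(u-u')$. It exists by (R2). Define
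$$\ell_V(u)=e^{G(u)-V(u)/2},\qquad J_V(u)=\mathbb E\frac{\ell_V(u)}{\int\ell_V},\qquad \mathsf C(V)=\frac12\int uu^\top J_V(u)\,du .$$
Define $\ell_Q,J_Q$ in the same way. Lemmas 5 and 6 show that these integrals are finite and that $cI\preceq\mathsf C(V_\theta)\preceq CI$. The limit energy is
$$\mathcal E(g)=\int_\Theta\nabla g(s)^\top\mathsf C(V_\theta)\nabla g(s)\,\rho(\theta)\,d\theta,\qquad g\in H^1(S). \tag{3.1}$$
Let $0=\lambda_1<\lambda_2\le\dots$ be its eigenvalues on the invariant functions in $H^1(S)$, relative to $L^2(\rho)$. For noise only, these are the eigenvalues of
$$\Delta_{\rm shape}\,g=-\frac1{\int_A\rho\,da}\operatorname{div}\Big(\Big[\int_A\mathsf C(V_{s,a})\rho\,da\Big]\nabla g\Big)$$
with natural boundary conditions.

*Remark.* Tilting the law of $G$ by $\ell_V(u)$ gives $\ell_V(u+\cdot)/\ell_V(u)$ the law of $\ell_V$. It follows that $\mathsf C(V)$ is the covariance of the Pitman estimator $\int u\ell_V/\int\ell_V$. If $V(u)=u^\top Hu$, then $\mathsf C(V)=H^{-1}$, as on a smooth manifold. If $p=1$ and $V(u)=b|u|$, then $\mathsf C(V)=16\zeta(3)/b^2$ by Rubin and Song (1995). We use this last value only in the example.

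### 3.2 Setting for images with edges

**Scenes.** Let $\gamma_1,\dots,\gamma_K$ be smooth functions on $\mathbb T^2\times S$, with $\nabla_z\gamma_i\neq0$ wherever $\gamma_i=0$. Assume that, for every $s$, the curves $\Gamma_i(s)=\{\gamma_i(\cdot,s)=0\}$ intersect pairwise in sets of length zero. Let $\Gamma(s)$ be their union, and let $e(z,s)=(\mathbf 1\{\gamma_i(z,s)>0\})_{i\le K}$. Given smooth maps $F_e:\mathbb T^2\times\Theta\to\mathbb R^3$ for $e\in\{0,1\}^K$, the scene is
$$I_\theta(z)=F_{e(z,s)}(z,\theta).$$
This allows corners, occlusion, transparency, and textures that move with objects.

At almost every point of $\Gamma_i(s)$, the scene has a jump $[I_\theta]$ towards the side $\gamma_i>0$. The edge has normal velocity $\nu=-\nabla_s\gamma_i/|\nabla_z\gamma_i|\in\mathbb R^p$. Set
$$H_\theta=\int_{\Gamma(s)}|[I_\theta]|^2\,\nu\nu^\top d\mathcal H^1,\qquad Q_\theta(v)=\int_{\mathbb T^2}|\partial_aI_\theta(z)\,v|^2dz .$$

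**Camera.** Let $\psi$ be a real radial Schwartz function with integral $1$, whose Fourier transform $\int\psi(z)e^{-2\pi i\xi\cdot z}dz$ is supported in $\{|\xi|<\frac12\}$. Put $\psi_n=n^2\psi(n\,\cdot)$. The picture consists of the values of $\psi_n*I_\theta$ on the $n\times n$ grid. Each value receives independent Gaussian noise of standard deviation $\varsigma_n$, so $x_n(\theta)$ is the picture divided by $\varsigma_n$. Define
$$\sigma_n=\frac{\varsigma_n}n,\qquad \varepsilon_n=\sigma_n^2+\frac1n,\qquad r_n=\sigma_n\sqrt{\varepsilon_n}.$$
For fixed $\varsigma$, we have $\varepsilon\sim1/n$ and $r^2\sim\varsigma^2n^{-3}$. The blurred scene is band-limited, so Parseval's identity gives
$$D_n(\theta,\theta')=\sigma^{-2}\|\psi_n*(I_\theta-I_{\theta'})\|^2. \tag{3.2}$$

**Setting 2.** The map $\theta\mapsto I_\theta\in L^2$ is injective, and $H_\theta$, $Q_\theta$ are positive definite for every $\theta$. Moreover, $\sigma_n\to0$ and $n\sigma_n^2\to\kappa\in[0,\infty]$.

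Positivity of $H_\theta$ means that every change of $s$ moves a visible edge. Fixed pixel noise corresponds to $\kappa=0$.

Let $\psi_1(t)=\int\psi(t,t')\,dt'$ and $\Psi_1=\psi_1*\psi_1$. The edge profile is
$$\chi(t)=\|\psi_1*\mathbf 1_{[0,|t|]}\|^2=t^2\int_0^1\!\!\int_0^1\Psi_1(t(\alpha-\alpha'))\,d\alpha\,d\alpha' .$$
It is positive for $t\ne0$, asymptotic to $\Psi_1(0)t^2$ at zero, and asymptotic to $|t|$ at infinity. Hence $\chi(t)\asymp t^2/(1+|t|)$. Put
$$\chi_0(t)=\Psi_1(0)t^2,\qquad \chi_\kappa(t)=\kappa^{-1}\chi\big(t\sqrt{\kappa^2+\kappa}\big)\quad(0<\kappa<\infty),\qquad \chi_\infty(t)=|t|.$$

### 3.3 Setting for contrastive losses

For $f:\mathbb R^d\to\mathbb R^k$, the spectral contrastive loss, shifted by the constant $k$, is
$$\begin{aligned}\mathcal R_n(f)&=k-2\mathbb E\langle f(Y),f(Y^+)\rangle+\mathbb E\langle f(Y),f(Y^-)\rangle^2\\&=2\mathcal A_n(f)+\big|\mathbb E[f(Y)f(Y)^\top]-I\big|^2.\end{aligned}$$
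By the Eckart–Young theorem, $f=((1-\hat\lambda_l)^{1/2}\hat f_l)_{l\le k}$ is a minimizer (HaoChen et al., 2021). Thus
$$\min\mathcal R_n=\sum_{l\le k}(2\hat\lambda_l-\hat\lambda_l^2). \tag{3.3}$$
Let $\mathcal F_k=\operatorname{span}(\hat f_1,\dots,\hat f_k)$. The linear probe error for a target $h\in L^2(\Theta)$ is
$$\operatorname{err}_k(h)=\min_{f\in\mathcal F_k}\mathbb E|h(\theta)-f(Y)|^2 .$$

For $f:\mathbb R^d\to\mathbb S^{k-1}$ and $\tau>0$, the InfoNCE loss with infinitely many negatives (Wang and Isola, 2020) is
$$\mathcal I_n(f)=-\tau^{-1}\mathbb E\langle f(Y),f(Y^+)\rangle+\mathbb E\log\mathbb E\big[e^{\langle f(Y),f(Y^-)\rangle/\tau}\mid Y\big].$$
Finally, $\mathcal N(W)$ denotes the ReLU networks $\mathbb R^d\to\mathbb R^k$ with at most $\log_2W$ hidden layers, each of width at most $W$.

## 4. Main results

**A spectral consistency result.**

**Theorem 1.** *Assume Setting 1. Then $\hat\lambda_l/r_n^2\to\lambda_l$ for every $l$. Every subsequence has a further subsequence, and an orthonormal eigenbasis $(g_l)$ of $\mathcal E$ on the invariant functions, along which*
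$$\mathbb E|\hat f_l(Y)-g_l(s)|^2\to0\qquad\text{and}\qquad\|\hat f_l\circ y_n-g_l\|\to0$$
*for every $l$. Here $y_n:\Theta\to\mathbb R^d$ are any measurable maps with $\sup_{n,\theta}|y_n-x_n|<\infty$.*

The choice $y_n=x_n$ evaluates the encoder on clean pictures.

**The continuum limit for images.**

**Theorem 2.** *Assume Setting 2. Then Setting 1 holds with*
$$V_\theta(u)=\int_{\Gamma(s)}|[I_\theta]|^2\,\chi_\kappa(\nu\cdot u)\,d\mathcal H^1 ,$$
*so all conclusions of Theorem 1 apply. For $\kappa=0$, we have $\mathsf C(V_\theta)=(\Psi_1(0)H_\theta)^{-1}$.*

*For noise only, replace the law of $\theta$ by the empirical law of $N_n$ independent samples, where $N_n\omega/\log(1/\omega)\to\infty$. Then $\hat\lambda_l/r_n^2\to\lambda_l$ in probability. The $L^2(\Theta)$ distance from $\hat f_l\circ x_n$ to the normalized eigenfunctions with eigenvalue $\lambda_l$ also tends to zero in probability.*

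**A shape bias result.**

**Theorem 3.** *Assume Setting 2.*

1. *For every $k$ and every $f\in\mathcal F_k$,*
$$\operatorname{App}(f)\le C\varepsilon_nk^{2/p_0}\,\mathbb Ef(Y)^2 .$$
2. *For noise only, every $h\in L^2(\Theta)$ and every sequence $k_n\to\infty$,*
$$\operatorname{err}_{k_n}(h)\to\begin{cases}\mathbb E\operatorname{Var}(h(\theta)\mid s)&\text{if }k_n\varepsilon_n^{p/2}\to0,\\0&\text{if }k_n\varepsilon_n^{p/2}\to\infty.\end{cases}$$
3. *Fix $k\ge2$ and $\tau>0$. Every $f$ with $\mathcal I_n(f)\le\inf\mathcal I_n+r_n^2$ satisfies*
$$\operatorname{App}(f)\le C_{k,\tau}\,\varepsilon_n\log^{4k}(1/r_n).$$

Below the threshold in part 2, a linear probe recovers everything that shape predicts about the target, and nothing more.

**A realizability result.** By (3.3) and Theorem 2, the optimal loss is asymptotic to $2\sigma^2\varepsilon\sum_{l\le k}\lambda_l$.

**Theorem 4.** *Assume Setting 2 with noise only, and fix $k\ge2$. There are $W_0,n_0$ such that, for $W\ge W_0$ and $n\ge n_0$,*
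$$c_k\,\sigma^2\big(W^{-1}+\varepsilon\big)\le\inf_{\mathcal N(W)}\mathcal R_n\le C_k\,\sigma^2\big(W^{-2/(2p+q)}+\varepsilon\big).$$
*The lower bound holds at any depth. Every $f\in\mathcal N(W)$ whose loss is at most twice this infimum satisfies*
$$\operatorname{App}(f)\le C_k\big(W^{-2/(2p+q)}+\varepsilon\big).$$

At fixed pixel noise, a loss within a constant factor of the optimum therefore requires $W\gtrsim n$, and $W\asymp n^{p+q/2}$ suffices. A prescribed degree of shape bias is already reached at a width independent of the resolution.

## 5. Spectral consistency on rough manifolds

### 5.1 From augmentation graph to nonlocal energy

Draw $\theta'$ from the posterior of $\theta$ given $Y$, conditionally independently of $\theta$. Let $J_n(\theta,\cdot)$ be the conditional density of $\Lambda^{-1}(\theta'-\theta)$ given $\theta$. Then
$$\begin{aligned}\mathcal E_n(g)&:=\min_f\mathbb E|g(\theta)-f(Y)|^2=\tfrac12\mathbb E|g(\theta')-g(\theta)|^2\\&\phantom:=\frac12\iint|g(\theta+\Lambda w)-g(\theta)|^2J_n(\theta,w)\rho_n(\theta)\,dw\,d\theta .\end{aligned}$$
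By (2.1),
$$\mathcal E_n(\bar f)\le\mathbb E|f(Y)-\bar f(\theta)|^2\le\mathcal A_n(f). \tag{5.1}$$
Conversely, if $g$ is invariant and $f=\mathbb E[g\mid Y]$, then (2.2) and orthogonality give
$$\mathcal A_n(f)\le\mathcal E_n(g),\qquad \mathbb Ef^2=\mathbb Eg^2-\mathcal E_n(g). \tag{5.2}$$

Let $\varphi$ be the standard Gaussian density and $\pi_n$ the density of $Y$. For admissible $w$, write $x=x_n(\theta)$ and $x'=x_n(\theta+\Lambda w)$. Put
$$\ell_n(w)=\rho_n(\theta+\Lambda w)\exp\big(\langle Z,x'-x\rangle-\tfrac12|x'-x|^2\big),$$
with $\ell_n(w)=0$ for other $w$. Let $M_n(R)=\int_{|w|\le R}\ell_n$ and $M_n=M_n(\infty)$. Bayes' formula gives
$$J_n(\theta,w)=\omega\rho_n(\theta+\Lambda w)\int\frac{\varphi(y-x)\varphi(y-x')}{\pi_n(y)}\,dy=\mathbb E\frac{\ell_n(w)}{M_n}. \tag{5.3}$$

**Lemma 5.** *We have $J_n(\theta,w)\le Ce^{-c|w|^\beta}$. Moreover, $J_n(\theta,w)\ge c_R$ for admissible $w$ with $|w|\le R$.*

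*Proof.* The points $\theta+\Lambda w'$ with $w'$ admissible and $|w'|\le1$ have probability at least $c\omega$. On this set, $|x_n-x|\le C$. Let $\tilde x$ be the conditional mean of $x_n$ over it. Jensen's inequality gives $\pi_n(y)\ge c\omega\varphi(y-\tilde x)$. The same construction at $\theta+\Lambda w$ gives a point $\tilde x'$, and hence
$$\pi_n(y)\ge c\omega\,\varphi(y-\tilde x)^{1/2}\varphi(y-\tilde x')^{1/2}.$$
For real $\alpha_i$ with sum $1$, completing the square shows that
$$\int\prod_i\varphi(y-z_i)^{\alpha_i}dy=\exp\Big(-\frac12\sum_{i<j}\alpha_i\alpha_j|z_i-z_j|^2\Big).$$
Apply this to $x,x',\tilde x,\tilde x'$ with weights $1,1,-\frac12,-\frac12$. With $D=|x-x'|^2$, the sum equals $D/4+O(1+\sqrt D)$. Thus $J_n\le Ce^{-D/10}$, and (R1) gives the upper bound. In particular,
$$\mathbb E\big[1-M_n(R)/M_n\big]\le\eta(R) \tag{5.4}$$
for a function $\eta(R)\to0$ independent of $n$ and $\theta$.

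Fix $R_0$ with $\eta(R_0)\le\frac18$, and note that $\mathbb EM_n(R_0)\le C$. By Markov's inequality, each of the events $M_n>2M_n(R_0)$ and $M_n(R_0)>4C$ has probability at most $\frac14$. For admissible $|w|\le R$, the variable $\log\ell_n(w)$ is Gaussian with mean and variance bounded in terms of $R$. So $\ell_n(w)<c_R$ has probability at most $\frac14$ for a suitable $c_R$. Outside these three events, $\ell_n(w)/M_n\ge c_R/(8C)$. Now use (5.3). ∎

The next lemma follows the likelihood-process method of Ibragimov and Has'minskii (1981).

**Lemma 6.** *For interior $\theta$, $J_n(\theta,\cdot)$ converges in $L^1(\mathbb R^m)$ to the probability density $J(\theta,w)=J_{V_\theta}(u)J_{Q_\theta}(v)$.*

*Proof.* By (R2) and polarization, the finite-dimensional laws of $\ell_n$ converge to those of $\ell(w)=\rho(\theta)\ell_{V_\theta}(u)\ell_{Q_\theta}(v)$, with independent factors. Define $M(R)$ and $M$ from $\ell$ as above.

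On $\{|w|\le R\}$, the second moments of $\ell_n(w)$ and $\ell(w)$ are at most $C_R$. A Monte Carlo sum over $j$ independent uniform points of this ball therefore approximates $M_n(R)$, and likewise $M(R)$, within $C_Rj^{-1/2}$ in $L^2$. For fixed $j$ these sums converge jointly in law. Consequently,
$$(\ell_n(w),M_n(R),M_n(R'))\Rightarrow(\ell(w),M(R),M(R')).$$
By (5.4), $\mathbb E[1-M(R)/M(R')]\le\eta(R)$ for $R'>R$. Letting $R'\to\infty$ and then $R\to\infty$ shows that $M<\infty$ almost surely. Using (5.4) again to remove the truncation gives $\ell_n(w)/M_n\Rightarrow\ell(w)/M$.

Fatou's lemma now yields $\liminf J_n\ge J$ pointwise. Both functions integrate to $1$, so $\int|J_n-J|=2\int(J-J_n)_+\to0$. ∎

### 5.2 From nonlocal to local

Cut each factor of $S$ into $N_s=\lceil1/r\rceil$ equal intervals, and each factor of $A$ into $N_a=\lceil1/\sigma\rceil$ equal intervals. Call their products *cells*. Given integers $1\le L\le N_s$ and $1\le L'\le N_a$, group these intervals into $L$, respectively $L'$, consecutive groups whose sizes differ by at most one. Let $\Pi_{L,L'}$ average a function over the resulting $L^pL'^q$ blocks.

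**Lemma 7.** *For $g\in L^2(\Theta)$,*
$$\|g-\Pi_{L,L'}g\|^2\le C\big[(rL)^{-2}+(\sigma L')^{-2}\big]\mathcal E_n(g).$$
*Consequently, every square-integrable encoder satisfies*
$$\operatorname{App}(f)\le C\sigma^{-2}\mathcal A_n(f). \tag{5.5}$$

*Proof.* Cells have volume comparable to $\omega$, and points in equal or adjacent cells have $|w|\le2\sqrt m$. Write $g_B$ for the mean of $g$ on a cell $B$. The lower bound in Lemma 5 and Jensen's inequality give
$$\sum_B\int_B|g-g_B|^2+\omega\sum_{B\sim B'}|g_B-g_{B'}|^2\le C\mathcal E_n(g).$$
The cells of a block form a product of paths, each with at most $j=2\max(N_s/L,N_a/L')$ vertices. Such a graph has spectral gap at least $j^{-2}$. Its Poincaré inequality proves the first claim.

For the second, $\Pi_{N_s,1}\bar f$ depends only on $s$. Apply the first claim and (5.1) to each component of $f$. ∎

The next lemma adapts the nonlocal approximation of Sobolev energies of Bourgain et al. (2001) and Ponce (2004) to two scales.

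**Lemma 8.**

1. *For $g\in H^1(\Theta)$, we have $\mathcal E_n(g)\le C(r^2\|\nabla_sg\|^2+\sigma^2\|\nabla_ag\|^2)$. For $g\in H^1(S)$, we have $r^{-2}\mathcal E_n(g)\to\mathcal E(g)$.*
2. *If $\|g_n\|^2+r^{-2}\mathcal E_n(g_n)$ is bounded, then $(g_n)$ is precompact in $L^2(\Theta)$. If also $g_n\to g$, then $g\in H^1(S)$ and $\mathcal E(g)\le\liminf r^{-2}\mathcal E_n(g_n)$.*

*Proof.* (1) For fixed $w$, integration along segments gives
$$\int|g(\theta+\Lambda w)-g(\theta)|^2d\theta\le\|\nabla g\cdot\Lambda w\|^2,$$
where the integral is over those $\theta$ at which $w$ is admissible. Lemma 5 gives the bound. For $g\in C^1(S)$, the limit follows from Lemmas 5 and 6 by dominated convergence. The uniform bound extends it to $H^1(S)$ by density.

(2) Lemma 7 gives $\|g_n-\Pi_{L,1}g_n\|^2\le C(L^{-2}+r^2/\sigma^2)$. For fixed $L$, the functions $\Pi_{L,1}g_n$ are bounded step functions of $s$ on $L^p$ blocks with converging endpoints, so they are precompact. Hence $(g_n)$ is precompact, and its limit points depend only on $s$.

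Suppose $g_n\to g$, and pass to a subsequence attaining the lower limit. By Lemma 5,
$$\Phi_n(\theta,w)=r^{-1}\big(g_n(\theta+\Lambda w)-g_n(\theta)\big)$$
is bounded in $L^2_{\rm loc}(\operatorname{int}\Theta\times\mathbb R^m)$. Extract a weak limit $\Phi$. Moving the shifts onto a test function shows that
$$\Phi_n(\theta,u,v)-\Phi_n(\theta,0,v)\to u\cdot\nabla g(s)$$
in distributions. Thus $\nabla_u\Phi=\nabla g$. Testing in $w$ shows that $\nabla g\in L^2_{\rm loc}$, and therefore $\Phi=u\cdot\nabla g(s)+\Phi_0(\theta,v)$.

The functions $\sqrt{J_n\rho_n}$ are bounded and converge in measure to $\sqrt{J\rho}$. Weak lower semicontinuity on compact sets, followed by exhaustion, gives
$$\liminf r^{-2}\mathcal E_n(g_n)\ge\frac12\iint(u\cdot\nabla g+\Phi_0)^2J_{V_\theta}(u)J_{Q_\theta}(v)\rho\,dw\,d\theta .$$
Since $V_\theta$ is even, so is $J_{V_\theta}$. The cross term vanishes on integration in $u$, and the right side is at least $\mathcal E(g)$. Uniform ellipticity gives $g\in H^1(S)$. ∎

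### 5.3 Proof of Theorem 1

Apply (5.2) and Lemma 8(1) on the span of the first $l$ eigenfunctions of $\mathcal E$. The min–max principle gives $\limsup\hat\lambda_l/r^2\le\lambda_l$.

Let $g_{n,l}(\theta)=\mathbb E[\hat f_l(Y)\mid\theta]$. By (5.1), Lemma 8(2) and a diagonal argument, any subsequence has a further one along which, for all $l$,
$$g_{n,l}\to g_l\in H^1(S),\qquad \hat\lambda_l/r^2\to\lambda_l'\le\lambda_l .$$
Identity (2.1) shows that $g_l$ is invariant and that $\mathbb E|\hat f_l(Y)-g_l(s)|^2\to0$. In particular, the $g_l$ are orthonormal in $L^2(\rho)$.

Applying (5.1) and Lemma 8(2) to linear combinations gives
$$\mathcal E\Big(\sum_{j\le l}c_jg_j\Big)\le\sum_{j\le l}c_j^2\lambda_j'.$$
By min–max, $\lambda_l\le\lambda_l'$, so equality holds. An orthonormal sequence with $\mathcal E(g_l)\le\lambda_l$ consists of eigenfunctions, by induction on $l$. It exhausts every eigenspace, so it is an eigenbasis.

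It remains to evaluate at $y_n$. The eigenvalue equation reads
$$(1-\hat\lambda_l)\hat f_l(y)=\mathbb E[h_n(\theta)\mid Y=y],\qquad h_n(\theta)=\mathbb E[g_{n,l}(\theta^+)\mid\theta].$$
Invariance of $g_l$ gives $h_n\to g_l$ in $L^2$. At $y=y_n(\theta)$, the posterior density of $\theta'$ is proportional to $\rho_n(\theta')e^{-|y-x_n(\theta')|^2/2}$. By both bounds in (R1), its value at $\theta+\Lambda w$ is at most $C\omega^{-1}e^{-c|w|^\beta}$. These averaging kernels define operators that are uniformly bounded on $L^2$ by Young's inequality. They converge to the identity on continuous functions, hence strongly. Therefore $\hat f_l\circ y_n\to g_l$. ∎

## 6. Proof of Theorem 2

The geometric input is an expansion that holds whether an edge moves by much less or much more than a pixel. It is proved in Appendix A.

**Proposition 9.** *Let $n\to\infty$ along any subsequence, and let $\theta_n,\theta_n'\to\theta\in\Theta$. Write $\theta_n'-\theta_n=(\Delta s,\Delta a)$ and $\mathsf m=|\Delta s|^2/(|\Delta s|+1/n)$. Then*
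$$\|\psi_n*(I_{\theta_n'}-I_{\theta_n})\|^2=\frac1n\int_{\Gamma(s)}|[I_\theta]|^2\chi(n\nu\cdot\Delta s)\,d\mathcal H^1+Q_\theta(\Delta a)+o(\mathsf m+|\Delta a|^2).$$

**Two-sided distances.** We claim that, uniformly in $\theta,\theta'$,
$$\sigma^2D_n(\theta,\theta')\asymp\frac{|s'-s|^2}{|s'-s|+1/n}+|a'-a|^2. \tag{6.1}$$
Otherwise the ratio of the two sides tends to $0$ or $\infty$ along a sequence of pairs, which we may assume converges. If the two limit points differ, both sides have positive finite limits, by (3.2) and the injectivity and $L^2$ continuity of $\theta\mapsto I_\theta$.

If the limit points coincide, Proposition 9 applies. Its first term is comparable to $\mathsf m$, because $\chi(t)\asymp t^2/(1+|t|)$, $\nu$ is bounded and $H_\theta\succ0$. Its second term is comparable to $|\Delta a|^2$. Either case is a contradiction.

**Verification of Setting 1.** In rescaled variables, (6.1) becomes
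$$D_n(\theta,\theta+\Lambda w)\asymp\frac{\varepsilon|u|^2}{r|u|+1/n}+|v|^2 .$$
Since $\sigma^2\le r\le\varepsilon$, the denominator lies between $\varepsilon\min(|u|,1)$ and $\varepsilon(|u|+1)$. Therefore
$$c|w|-C\le D_n(\theta,\theta+\Lambda w)\le C(|w|+|w|^2), \tag{6.2}$$
which gives (R1). For (R2), apply Proposition 9 to $\theta+\Lambda w$ and $\theta+\Lambda w'$. The error is $o(\sigma^2)$. As $(nr)^2=n\sigma^2(n\sigma^2+1)$, we have $\chi(nrt)/(n\sigma^2)\to\chi_\kappa(t)$, boundedly for bounded $t$. This gives the stated $V_\theta$.

**Finite training sets.** We use the histogram coupling of Calder and García Trillos (2022). Choose $\eta_n\to0$ so slowly that $\eta\ge\omega$ and $\eta^{m+2}N_n\omega/\log(1/\omega)\to\infty$. Partition $\Theta$ into boxes with sides comparable to $\eta r$ in $s$ and $\eta\sigma$ in $a$. By Chernoff's inequality, every box count is within a factor $1\pm\eta$ of its mean, except with probability
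$$C\omega^{-m-1}\exp(-c\eta^{m+2}N_n\omega)\to0 .$$

On this good event, the histogram density $\rho_n$ converges uniformly to $\rho$. Split each box into pieces of equal volume, one for each sample in it. Define $\tilde x_n$ on a piece to be the value of $x_n$ at its sample. Under $\rho_n$, the law of $\tilde x_n$ is exactly the empirical law of the training pictures.

By (6.2), $\sup|\tilde x_n-x_n|^2\le C\eta$. Thus $(\tilde x_n,\rho_n)$ satisfies Setting 1 with the same limits. Theorem 1, with $y_n=x_n$, applies to every sequence of good samples. This proves convergence in probability. ∎

## 7. Proof of Theorem 3

### 7.1 The spectral loss

**Part 1.** Consider the span of the invariant functions
$$\prod_{i\le p_0}\cos(2\pi j_is^i),\qquad 0\le j_i<\lceil k^{1/p_0}\rceil .$$
It has dimension at least $k$. On it, Lemma 8(1) gives $\mathcal E_n(g)\le\alpha\,\mathbb Eg^2$ with $\alpha=Cr^2k^{2/p_0}$. If $\alpha\le\frac12$, then (5.2) and min–max give $\hat\lambda_k\le2\alpha$. Otherwise this bound follows from $\hat\lambda_k\le1$. Now apply (5.5), recalling that $r^2/\sigma^2=\varepsilon$.

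**Part 2, below the threshold.** The optimal probe $f$ has $\mathbb Ef^2\le\mathbb Eh^2$. By part 1, it is within $o(1)$ of a function of $s$. Hence $\liminf\operatorname{err}_{k_n}(h)\ge\mathbb E\operatorname{Var}(h\mid s)$. For the reverse inequality, approximate $\mathbb E[h\mid s]$ by finitely many eigenfunctions of $\Delta_{\rm shape}$ and use Theorem 1.

**Part 2, above the threshold.** Fix $L'$ and let $L=\lceil L'\sigma/r\rceil$. For large $n$, the rank of $\Pi_{L,L'}$ is at most $(2L')^m\varepsilon^{-p/2}\le k_n$. If $\Pi_{L,L'}\bar f=0$, then Lemma 7 and (5.1) give
$$\mathbb Ef^2=\mathbb E|f(Y)-\bar f(\theta)|^2+\mathbb E\bar f^2\le C(\sigma L')^{-2}\mathcal A_n(f).$$
Such $f$ form a subspace of codimension at most $k_n$, so $\hat\lambda_{k_n+1}\ge c(\sigma L')^2$.

For $h\in H^1(\Theta)$, let $f=\mathbb E[h\mid Y]$. By (5.2) and Lemma 8(1), both $\mathbb E|f-h|^2$ and $\mathcal A_n(f)$ are at most $C_h\sigma^2$. The squared distance from $f$ to $\mathcal F_{k_n}$ is at most $\mathcal A_n(f)/\hat\lambda_{k_n+1}\le C_hL'^{-2}$. Let $n\to\infty$ and then $L'\to\infty$. Density extends the conclusion to $h\in L^2(\Theta)$.

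### 7.2 The InfoNCE loss

The InfoNCE loss rewards features that spread uniformly over the sphere. We show that a single shape coordinate can supply this spread at negligible cost.

For a probability measure $\mu$ on $\mathbb S^{k-1}$, define
$$U_\mu(z)=\int e^{\langle z,z'\rangle/\tau}d\mu(z'),\qquad \mathcal U(\mu)=\int\log U_\mu\,d\mu .$$
For the uniform measure $\mu_0$, the function $U_{\mu_0}$ is a constant $U_0\ge1$. If $\mu_f$ is the law of $f(Y)$, then
$$\mathcal I_n(f)=\tau^{-1}(\mathcal A_n(f)-1)+\mathcal U(\mu_f). \tag{7.1}$$
The first assertion below is due to Wang and Isola (2020). The second uses a variable-speed version of the design curves of Ehler and Gröchenig (2023). We prove both.

**Lemma 10.** *We have $\mathcal U(\mu)\ge\log U_0$ for all $\mu$. For each integer $T\ge1$, there is a $C_kT^{2k}$-Lipschitz curve $\mathsf c:[0,1]\to\mathbb S^{k-1}$ whose occupation measure $\mu$ satisfies $\mathcal U(\mu)\le\log U_0+C_\tau e^{-T}$.*

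*Proof.* Let $\mu'=\mu/U_\mu$, with total mass $b$. The kernel $E(z,z')=e^{\langle z,z'\rangle/\tau}$ is positive definite. Test it on $\mu'-b\mu_0$, and then use $2xy\le x^2+y^2$ and symmetry:
$$U_0b^2\le\iint E\,d\mu'd\mu'\le\iint\frac{E(z,z')}{U_\mu(z)^2}\,d\mu(z)\,d\mu(z')=b .$$
Jensen's inequality gives $-\mathcal U(\mu)\le\log b\le-\log U_0$.

Next, polynomials of degree at most $T$ on the sphere form a space of dimension $B\le(T+1)^k$. By rotation invariance, its reproducing kernel in $L^2(\mu_0)$ is bounded by $B$. Carathéodory's theorem gives at most $(2T+1)^k$ distinct nodes $z_i$ and weights $\alpha_i\ge0$ that integrate polynomials of degree at most $2T$ exactly against $\mu_0$.

Join consecutive nodes by shortest arcs, and let $\mu_1$ be normalized arclength on this path. Let $P_1$ be the integral of the reproducing kernel against $\mu_1$, so that $|P_1|\le B$. The measure
$$\mu=B^{-1}\mu_1+\sum_i\alpha_i\big(1-P_1(z_i)/B\big)\delta_{z_i}$$
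is nonnegative. It agrees with $\mu_0$ on each polynomial $P$ of degree at most $T$, since $\sum_i\alpha_iP(z_i)P_1(z_i)=\int P\,d\mu_1$. It is the occupation measure of a curve that rests at the nodes and traverses the arcs at speed at most $\pi B(2T+1)^k$. Finally, Taylor expansion gives
$$|U_\mu-U_0|\le2\sum_{j>T}\frac{\tau^{-j}}{j!}\le C_\tau e^{-T}.\qquad∎$$

**Part 3.** Apply to $\operatorname{dist}(s^1,0)$ its own distribution function. This gives a Lipschitz invariant function $t(s)$ that is uniform on $[0,1]$. By Lemma 8(1), $\hat t=\mathbb E[t\mid Y]$ satisfies $\mathbb E|\hat t-t|^2\le Cr^2$.

The function $\hat t$ is real-analytic and nonconstant, so $\hat t(Y)$ has no atoms. Let $t^*$ be the increasing transform of $\hat t$ that is uniform on $[0,1]$. The increasing coupling minimizes quadratic cost, so $\mathbb E|t^*-\hat t|^2\le\mathbb E|t-\hat t|^2$. Hence $\mathbb E|t^*-t|^2\le Cr^2$.

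Take $T=\lceil2\log(1/r)\rceil$ and $f^*=\mathsf c\circ t^*$. By (2.2) and Lemma 10,
$$\mathcal A_n(f^*)\le C_kT^{4k}r^2,\qquad \mathcal U(\mu_{f^*})\le\log U_0+C_\tau r^2 .$$
Compare $f$ with $f^*$ in (7.1), using $\mathcal U(\mu_f)\ge\log U_0$. This gives $\mathcal A_n(f)\le C_{k,\tau}T^{4k}r^2$, and (5.5) completes the proof. ∎

## 8. Proof of Theorem 4

### 8.1 The upper bound

Let $\varepsilon\le\delta^2\le1$, and put $\xi(\theta)=\sigma x_n(\theta)$ and $t(s)=\operatorname{dist}(s^1,0)$. By (6.1), there is $C_1$ such that
$$c|\xi(\theta)-\xi(\theta')|^2\le|s-s'|+|a-a'|^2\le C_1\big(|\xi(\theta)-\xi(\theta')|^2+\delta^2\big). \tag{8.1}$$
Take a regular grid $(\theta_j)$ with mesh comparable to $\delta^2$ in $s$ and $\delta$ in $a$. It has $M\le C\delta^{-(2p+q)}$ points. Write $\xi_j=\xi(\theta_j)$, $t_j=t(s_j)$ and $b=1/(4C_1)$. On the rescaled input $y=\sigma Y=\xi(\theta)+\sigma Z$, define
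$$\Phi^\pm(y)=\max_j\Big(\langle y,\xi_j\rangle-\tfrac12|\xi_j|^2\pm bt_j\Big),\qquad \Phi=\frac{\Phi^+-\Phi^-}{2b}.$$
If $j^\pm$ are the maximizing indices, then almost everywhere
$$t_{j^-}\le\Phi\le t_{j^+},\qquad \nabla\Phi=\frac{\xi_{j^+}-\xi_{j^-}}{2b}. \tag{8.2}$$

Fix $\theta$, put $d_j=|\xi_j-\xi(\theta)|$, and choose $j_0$ with $d_{j_0}\le C\delta$. If $j$ is a maximizing index, comparison with $j_0$ and (8.1) give
$$\sigma\langle Z,\xi_j-\xi_{j_0}\rangle\ge d_j^2/4-C\delta^2 .$$
For $d_j\ge C'\delta$, this has probability at most $e^{-cd_j^2/\sigma^2}\le e^{-cd_j^2/\delta^2}$. By (8.1), at most $Ci^{2p+q}$ indices satisfy $d_j\le i\delta$, for each $i\ge1$. Summing over $i$ gives $\mathbb Ed_{j^\pm}^4\le C\delta^4$. Now (8.1), (8.2) and the Gaussian Poincaré inequality yield
$$\mathbb E|\Phi-t(s)|^2\le C\delta^4,\qquad \operatorname{Var}(\Phi\mid\theta)\le\sigma^2\,\mathbb E\big[|\nabla\Phi|^2\mid\theta\big]\le C\sigma^2\delta^2 .$$

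Let $h(t)=\big((t-\frac i{2k})_+\big)_{0\le i<k}$. Its components are linearly independent on $[0,\frac12]$, so $h(t(s))$ has an invertible second-moment matrix. For $\delta\le c_k$, the second-moment matrix $\Sigma$ of $h(\Phi)$ therefore has a bounded inverse. The encoder $f=\Sigma^{-1/2}h(\Phi)$ has orthonormal components, and
$$\mathcal R_n(f)=2\mathcal A_n(f)\le C_k\sigma^2\delta^2 .$$

Since $\max(x,x')=(x-x')_++x'_+-(-x')_+$, this encoder is a ReLU network of width at most $\max(6M,k)$ with $\lceil\log_2M\rceil+1$ hidden layers. Choosing $\delta^2=\varepsilon+CW^{-2/(2p+q)}$ with $C$ large places it in $\mathcal N(W)$. This proves the upper bound. The bound on $\operatorname{App}$ then follows from (5.5).

### 8.2 The lower bound

One linear measurement can follow an edge closely over only a short range of parameters. The next lemma, proved in Appendix B, quantifies this.

**Lemma 11.** *For every coordinate line $(\theta_t)_{t\in[0,1]}$ of $\Theta$ and every unit vector $\mathbf e\in\mathbb R^d$,*
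$$\int_0^1|\partial_t\langle\mathbf e,x_n(\theta_t)\rangle|^2dt\le C\sigma^{-2}.$$

Let $f$ be one output of a network whose first layer has width at most $W$. Then $f(y)=f(Py)$ for an orthogonal projection $P$ of rank at most $W$. By (6.1), $x_n$ is Lipschitz for each $n$. Differentiating the Gaussian density and applying Cauchy–Schwarz gives, for almost every $t$,
$$|\partial_t\bar f(\theta_t)|\le\operatorname{Var}(f(Y)\mid\theta_t)^{1/2}\,|P\partial_tx_n(\theta_t)| .$$
Sum Lemma 11 over an orthonormal basis of the range of $P$. The squared oscillation of $\bar f$ on the line is then at most
$$CW\sigma^{-2}\int_0^1\operatorname{Var}(f(Y)\mid\theta_t)\,dt .$$
The Efron–Stein inequality for Lebesgue measure on $\Theta$, together with $\rho\asymp1$ and (2.1), gives
$$\operatorname{Var}f(Y)\le CW\sigma^{-2}\mathcal A_n(f).$$

Now let $f$ be the whole encoder. We may assume $\mathcal R_n(f)\le\frac14$, since otherwise the lower bound is immediate. Then $\mathbb E[ff^\top]\succeq\frac12I$. The covariance differs from this matrix by a matrix of rank at most one, so its trace is at least $(k-1)/2\ge\frac12$. Summing the last display over the outputs gives $\mathcal R_n(f)\ge c\sigma^2/W$. Finally, (3.3) and $\lambda_2>0$ give $\mathcal R_n(f)\ge c\sigma^2\varepsilon$. ∎

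## References

- J. Bourgain, H. Brezis and P. Mironescu. Another look at Sobolev spaces. In *Optimal Control and Partial Differential Equations*, IOS Press, 2001.
- L. Bungert and D. Slepčev. Convergence of graph Dirichlet energies and graph Laplacians on intersecting manifolds of varying dimensions. arXiv:2509.24458, 2025.
- D. Burago, S. Ivanov and Y. Kurylev. Spectral stability of metric-measure Laplacians. *Israel J. Math.*, 2019.
- J. Calder and N. García Trillos. Improved spectral convergence rates for graph Laplacians on ε-graphs and k-NN graphs. *Appl. Comput. Harmon. Anal.*, 2022.
- Y. Chaubet and V. Divol. Minimax spectral estimation of weighted Laplace operators. arXiv:2511.22694, 2025.
- T. Chen, C. Luo and L. Li. Intriguing properties of contrastive losses. *NeurIPS*, 2021.
- V. Divol. Spectral stability of empirical metric-measure Laplacians. arXiv:2608.23150, 2026.
- D. Donoho and C. Grimes. Image manifolds which are isometric to Euclidean space. *J. Math. Imaging Vision*, 2005.
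- M. Ehler and K. Gröchenig. t-design curves and mobile sampling on the sphere. *Forum Math. Sigma*, 2023.
- K. Fukaya. Collapsing of Riemannian manifolds and eigenvalues of Laplace operator. *Invent. Math.*, 1987.
- N. García Trillos, C. Li and R. Venkatraman. Minimax rates for the estimation of eigenpairs of weighted Laplace–Beltrami operators on manifolds. arXiv:2506.00171, 2025.
- Y. Goldberg, A. Zakai, D. Kushnir and Y. Ritov. Manifold learning: the price of normalization. *JMLR*, 2008.
- J. HaoChen, C. Wei, A. Gaidon and T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*, 2021.
- K. Hermann, T. Chen and S. Kornblith. The origins and prevalence of texture bias in convolutional neural networks. *NeurIPS*, 2020.
- I. Ibragimov and R. Has'minskii. *Statistical Estimation: Asymptotic Theory*. Springer, 1981.
- C. Li and A. M. Neuman. Consistency of augmentation graph and network approximability in contrastive learning. *JMLR*, 2026. arXiv:2502.04312.
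- A. Ponce. A new approach to Sobolev spaces and connections to Γ-convergence. *Calc. Var. Partial Differential Equations*, 2004.
- H. Rubin and K.-S. Song. Exact computation of the asymptotic efficiency of maximum likelihood estimators of a discontinuous signal in a Gaussian white noise. *Ann. Statist.*, 1995.
- A. Torralba and Y. Weiss. A theory of contrastive learning with natural images. *ICML*, 2026. arXiv:2607.07470.
- J. von Kügelgen et al. Self-supervised learning with data augmentations provably isolates content from style. *NeurIPS*, 2021.
- M. Wakin, D. Donoho, H. Choi and R. Baraniuk. The multiscale structure of non-differentiable image manifolds. *Proc. SPIE, Wavelets XI*, 2005.
- T. Wang and P. Isola. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. *ICML*, 2020.
- Y. Xue, S. Joshi, E. Gan, P.-Y. Chen and B. Mirzasoleiman. Which features are learnt by contrastive learning? On the role of simplicity bias in class collapse and feature suppression. arXiv:2305.16536, 2023.

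## Appendix A. Proof of Proposition 9

Put $\delta=|\Delta s|$. It suffices to prove the expansion along a further subsequence of any subsequence. If $\delta=0$, only the smooth term below is present. We may therefore assume that $\delta>0$, $\Delta s/\delta\to u$ and $n\delta\to\varkappa\in[0,\infty]$. Note that $\delta^2=o(\mathsf m)$.

**The strips swept by the edges.** In a fixed thin tube around $\Gamma_i(s)$, use coordinates $z=\zeta+t\mathbf n(\zeta)$, where $\mathbf n=\nabla_z\gamma_i/|\nabla_z\gamma_i|$. For $\tilde s$ near $s$, the sign of $\gamma_i(\cdot,\tilde s)$ outside the tube does not depend on $\tilde s$. Inside it, the implicit function theorem shows that this sign is that of $t-b_i(\zeta,\tilde s)$. Here $b_i$ is smooth, $b_i(\cdot,s)=0$ and $\nabla_sb_i(\cdot,s)=\nu$.

The set $E_i$ on which the signs at $s_n$ and $s_n'$ differ is thus parametrized by
$$z_n(\zeta,\alpha)=\zeta+\big(b_i(\zeta,s_n)+\alpha T_n(\zeta)\big)\mathbf n(\zeta),\qquad 0\le\alpha\le1,$$
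where $T_n=b_i(\cdot,s_n')-b_i(\cdot,s_n)$. We have $T_n/\delta\to t_0:=\nu\cdot u$ uniformly, and the area element is $(1+o(1))|T_n|\,d\alpha\,d\mathcal H^1$.

Let $\Psi=\psi*\psi$, $\Psi^{(n)}=n^2\Psi(n\,\cdot)$ and $\vartheta=\mathsf m/\delta=n\delta/(1+n\delta)$. Extend all functions periodically to the plane. A square of side $1/n$ meets $E_i$ in area at most $C\vartheta n^{-2}$. Summing over squares and using the decay of $\Psi$, we obtain
$$\int_{E_i\cap\{|z'-z|\ge R/n\}}|\Psi^{(n)}(z-z')|\,dz'\le\frac{C\vartheta}{1+R}\qquad\text{for all }z\text{ and }R\ge0. \tag{A.1}$$

**The smooth term.** Write $I_{\theta_n'}-I_{\theta_n}=h_0+h$, where
$$h_0=F_{e(z,s_n')}(z,\theta_n')-F_{e(z,s_n')}(z,\theta_n),\qquad h=F_{e(z,s_n')}(z,\theta_n)-F_{e(z,s_n)}(z,\theta_n).$$
In $L^2$, we have $h_0=\partial_aI_\theta\,\Delta a+o(|\Delta a|)+O(\delta)$. Convolution with $\psi_n$ converges strongly to the identity, so
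$$\|\psi_n*h_0\|^2=Q_\theta(\Delta a)+o(\mathsf m+|\Delta a|^2).$$
Also $\|h_0\|_{L^\infty}\le C(\delta+|\Delta a|)$ and $\|h\|_{L^1}\le C\delta$. The cross term is therefore $O(\delta^2+\delta|\Delta a|)=o(\mathsf m+|\Delta a|^2)$.

**The edge term.** Changing one coordinate of $e$ at a time gives $h=\sum_{i=1}^Kh_i$, with $h_i$ bounded and supported in $E_i$. By (A.1), $|\Psi^{(n)}*h|\le C\vartheta$.

Fix $\alpha\in(0,1)$ and a point $\zeta\in\Gamma_i(s)$ that lies on no other curve and has $t_0(\zeta)\ne0$. Near $\zeta$ we eventually have $h=h_i$. At points of $E_i$ tending to $\zeta$, this function tends to $-\operatorname{sign}(t_0)[I_\theta](\zeta)$. We claim that
$$\vartheta^{-1}(\Psi^{(n)}*h)(z_n(\zeta,\alpha))\to-[I_\theta](\zeta)\,B(t_0,\alpha), \tag{A.2}$$
where
$$B(t_0,\alpha)=\begin{cases}(1+\varkappa)\,t_0\displaystyle\int_0^1\Psi_1(\varkappa t_0(\alpha-\alpha'))\,d\alpha',&\varkappa<\infty,\\[2mm]\operatorname{sign}t_0,&\varkappa=\infty.\end{cases}$$

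If $\varkappa=\infty$, then for fixed $R$ the disc of radius $R/n$ about $z_n(\zeta,\alpha)$ eventually lies in $E_i$. Since $\int\Psi=1$, (A.1) gives the claim.

If $\varkappa<\infty$, let $\zeta'$ be at signed arclength $y/n$ from $\zeta$, and let $\mathbf t$ be the unit tangent at $\zeta$. Both $b_i(\cdot,s_n)$ and $T_n$ tend to zero in $C^1$. Hence, uniformly for bounded $y$,
$$n\big(z_n(\zeta',\alpha')-z_n(\zeta,\alpha)\big)\to y\mathbf t+\varkappa t_0(\alpha'-\alpha)\mathbf n .$$
Substitute this into the convolution, where $n^2dz'=(1+o(1))\,n\delta|t_0|\,d\alpha'dy$. Large $|y|$ contributes negligibly by (A.1). Integrating the radial function $\Psi$ in $y$ gives $\Psi_1$, which proves (A.2).

Intersections of distinct curves have length zero. At points with $t_0=0$, the weight $|T_n|/\delta$ tends to zero. Dominated convergence therefore yields
$$\frac{\|\psi_n*h\|^2}{\mathsf m}=\frac1{\delta\vartheta}\sum_i\int_{E_i}h_i\cdot(\Psi^{(n)}*h)\to\int_{\Gamma(s)}|[I_\theta]|^2\,t_0\int_0^1B(t_0,\alpha)\,d\alpha\,d\mathcal H^1 .$$
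By the formula for $\chi$ and its asymptotics, $\chi(n\nu\cdot\Delta s)/(n\mathsf m)$ converges boundedly to $t_0\int_0^1B(t_0,\alpha)\,d\alpha$. This identifies the edge term. ∎

## Appendix B. Proof of Lemma 11

By (3.2), we can write $\sigma\langle\mathbf e,x_n(\theta)\rangle=\int\phi\cdot I_\theta$ for a trigonometric polynomial $\phi$ with $\|\phi\|\le\|\psi\|_{L^1}$. Apply the decomposition $h_0+\sum_ih_i$ of Appendix A to an increment of $t$, keeping $\phi$ fixed. This gives, for almost every $t$,
$$\Big|\partial_t\int\phi\cdot I_{\theta_t}\Big|\le C+C\sum_i\int_{\Gamma_i(s_t)}|\phi|\,|\partial_t\gamma_i|\,d\mathcal H^1 .$$
The curves have uniformly bounded length, and $|\nabla_z\gamma_i|\asymp1$ on them. By Cauchy–Schwarz, it suffices to bound
$$\int_0^1\!\!\int_{\Gamma_i(s_t)}|\phi|^2\frac{|\partial_t\gamma_i|^2}{|\nabla_z\gamma_i|}\,d\mathcal H^1dt=\int_{\mathbb T^2}|\phi(z)|^2\sum_{t:\,\gamma_i(z,s_t)=0}|\partial_t\gamma_i(z,s_t)|\,dz .$$
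This identity follows from the coarea formula in $t$ and the area formula in $z$, both on the surface $\{(z,t):\gamma_i(z,s_t)=0\}$.

Fix $z$, and take any zeros $t_1<\dots<t_j$ of $t\mapsto\gamma_i(z,s_t)$. Rolle's theorem gives
$$|\partial_t\gamma_i(z,s_{t_l})|\le(t_l-t_{l-1})\sup|\partial_t^2\gamma_i|\qquad(l\ge2).$$
The sum over all zeros is therefore at most $\sup|\partial_t\gamma_i|+\sup|\partial_t^2\gamma_i|$. The integral is thus at most $C\|\phi\|^2\le C$. ∎
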